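\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pro}{\mathrm{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}
\title{Nonparametric quantile regression for twice censored data under heavy left censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study conditional quantiles of a response $T$ which is censored from the right by $R$ and then from the left by $L$. The known limit theorems require that $L$ falls below the support of $T$ with positive probability, which excludes exponential, Weibull and Gaussian models. We remove this requirement. A new estimate, whose smoothing window widens as it proceeds backwards in time, converges weakly at the usual rate when $\int F_L^{-\alpha/(\alpha+d)}dF_S$ is finite locally uniformly in the covariate. Here $S=\min(T,R)$, $\alpha$ is the smoothness and $d$ the dimension of the covariate. If the tails are comparable across covariate values, this condition is necessary for the usual minimax rate, and it is strictly weaker than the condition needed by any estimate with a fixed window. We also determine the minimax rate for arbitrary distributions of the covariate and of $L$, up to constants under a non-degeneracy condition and up to a factor $\sqrt{\log n}$ otherwise. It is attained without knowledge of these distributions.
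\end{abstract}

\noindent AMS Subject Classification: 62G08, 62N02, 62G20, 62C20

\noindent Keywords and Phrases: quantile regression, twice censored data, reverse hazard, variable bandwidth, weak convergence, minimax rate

\section{Introduction}

In the twice censoring model of Patilea and Rolin (2006), a lifetime $T$ competes with a right censoring time $R$, and the minimum $S$ of the two is seen only if it exceeds a left censoring time $L$. These authors proved weak convergence of a product-limit estimate under the condition
\begin{equation}\label{old}
\int_{t_{00}}^\infty\frac{F_L(du)}{F_L^2(u)F_S(u)}<\infty ,
\end{equation}
where $t_{00}$ is the left endpoint of the uncensored observations. Volgushev and Dette (2013) introduced a $d$-dimensional covariate. Their main results state that kernel estimates of the conditional distribution and quantile functions converge to Gaussian processes at the rate $\sqrt{nh^d}$ [Theorems 3.8 and 3.10 of the arXiv version]. They assume the conditional form of (\ref{old}), a positive lower bound for $F_L$ at the left endpoint of $T$, and two derivatives with respect to the covariate, also for the reverse hazard rate of $L$.

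These assumptions fail whenever $L$ and $T$ are continuous with the same left endpoint. The restriction matters even for the median. The hazard of $T$ accumulates from the origin, so the mass of $S$ near the origin has to be divided between $T$ and $R$, and this is where left censoring hides almost all observations. Patilea and Rolin (2006) discuss the case $F_L(t_{00})=0$ after their Lemma 7.2 and name the lack of an obvious martingale structure as the reason for excluding it. For one-sided censoring, weak convergence up to the endpoint was studied by Gill (1983) and, with covariates, by Volgushev and Dette (2013) and Escobar-Bach and Van Keilegom (2019). We are not aware of a published limit theorem or minimax result for twice censored conditional quantiles with $F_L(t_{00}|x)=0$.

The present paper treats this case, and the covariate turns out to help. Suppose that events at time $u$ are smoothed with bandwidth $h(u)$, and that the distributions of $T$ and $R$ have smoothness $\alpha$ in the covariate. One expects a bias of order $\int h^\alpha dF_S$ and a variance of order $n^{-1}\int h^{-d}F_L^{-1}dF_S$. For constant $h$ the second integral diverges already for exponential variables. For $h(u)$ proportional to $F_L(u)^{-1/(\alpha+d)}$, both integrals are finite as soon as
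\begin{equation}\label{new}
\int_0^\infty F_L(u|x)^{-\alpha/(\alpha+d)}\,F_S(du|x)<\infty .
\end{equation}
We construct an estimate which finds this bandwidth from the data, and we prove weak convergence of its distribution and quantile processes under a locally uniform form of (\ref{new}). No smoothness of $F_L$ is assumed. When the tails are comparable across covariate values, (\ref{new}) is also necessary for the classical rate $n^{-\alpha/(2\alpha+d)}$ of Stone (1980). When it fails we identify the slower minimax rate, and a self-tuning version of the estimate attains it.

Several ingredients are borrowed. The representation of the hazard of $T$ by reverse hazards is from Section 6 of Patilea and Rolin (2006), and its plug-in version is an Aalen and Johansen (1978) estimate in reversed time. Local polynomial smoothing within risk sets was used by Li and Doss (1995). Our weights are a penalized form of those of Sacks and Ylvisaker (1978), and their duality with two-point lower bounds is the principle of Donoho (1994). Gaiffas (2005) obtained design-dependent pointwise rates for uncensored regression. The sequential tuning resembles the self-confident learning rates of Auer et al.\ (2002), and the final cut-off is a rule of the type of Lepski (1990).

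Section 2 describes the model and the estimates, Section 3 contains the main results, and Section 4 gives examples. The proofs of the main results are in Appendix A, and auxiliary results are in Appendix B.

\section{Model and estimates}

Let $(T_i,L_i,R_i,X_i)$, $i=1,\dots,n$, be independent copies of $(T,L,R,X)$, where $X\in\mathbb R^d$ and $T,L,R$ are nonnegative and independent given $X$. With $S_i=\min(T_i,R_i)$ we observe $X_i$, $Y_i=\max(S_i,L_i)$ and $\delta_i$. Here $\delta_i=0$ if $L_i<T_i\le R_i$, $\delta_i=1$ if $L_i<R_i<T_i$, and $\delta_i=2$ otherwise. The conditional distribution functions given $X=z$ are $F_T(\cdot|z)$, $F_L(\cdot|z)$ and so on, and $H=F_LF_S$ is that of $Y$. We fix a point $x$ and wish to estimate $q(p|x)=F_T^{-1}(p|x)$.

Let $U_\rho$ be the closed Euclidean ball of radius $\rho$ around $x$. Only covariates in $U=U_1$ are used, and the radius one is a choice of scale. For $z\in U$ we assume that $T$ and $R$ have densities and that $F_S(u|z)>0$ for $u>0$. The distribution of $(X,L)$ is arbitrary.

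\subsection{Estimation of the conditional distribution function}

Define the reverse hazard rates
\[
\mu_0=\frac{f_T(1-F_R)}{F_S},\qquad \mu_1=\frac{f_R(1-F_T)}{F_S},
\]
and put $G_j(du|z)=F_S(u|z)\mu_j(u|z)\,du$. For $j=0,1$ we have
\begin{equation}\label{intens}
\Pro(Y\in du,\delta=j\,|\,X=z)=H(u|z)\mu_j(u|z)\,du .
\end{equation}
Thus $\mu_j$ is the rate of events of type $j$ among observations with $Y\le u$, whatever the distribution of $L$. Moreover $F_T=1-e^{-\Lambda_T}$, where
\[
\Lambda_T(du|x)=\frac{F_S(u|x)}{1-F_S(u|x)}\,\mu_0(u|x)\,du,\qquad
F_S(u|x)=\exp\Bigl(-\int_u^\infty(\mu_0+\mu_1)(v|x)\,dv\Bigr).
\]
Let $I(u)=\{i:X_i\in U,\ Y_i\le u\}$ be the risk set in reversed time. Given weight functions $w_u$, specified below and set to zero outside $U$, we define
\begin{equation}\label{est}
\hat F(u)=\prod_{Y_i>u,\ \delta_i\ne2}\bigl(1-w_{Y_i}(X_i)\bigr),\qquad
\hat\Lambda((v,t])=\sum_{v<Y_i\le t,\ \delta_i=0}\frac{\hat F(Y_i)}{1-\hat F(Y_i)}\,w_{Y_i}(X_i).
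\end{equation}
Terms of the sum with $\hat F(Y_i)\ge1$ are omitted, and $(v,t]$ is empty for $t\le v$.

At the very smallest observations these statistics are unreliable. We cut them off where they contradict the inequality $\Lambda_T\le F_S/(1-F_S)$. Let $\hat t$ be the smallest nonnegative number such that
\begin{equation}\label{cut}
|\hat\Lambda((v,t])|\le3\hat F(t)\quad\text{whenever }\hat t\le v\le t\text{ and }\hat F(t)\le1/4 .
\end{equation}
The estimates are
\[
\hat\Lambda_T(t|x)=\hat\Lambda((\hat t,t]),\qquad \hat F_T(t|x)=1-\exp\{-\hat\Lambda_T(t|x)\}.
\]

\subsection{Choice of the weights}

Fix $\alpha>0$. For a vector $\beta=(\beta_\kappa)_{|\kappa|<\alpha}$ indexed by multi-indices, write $\Pi_\beta(y)=\sum_\kappa\beta_\kappa y^\kappa$. For a measurable function $g$ on $U$, let $\|g\|_\alpha$ be the smallest $K$ such that, for some $\beta$ with $|\beta|_\infty\le K$,
\[
|g(z)-\Pi_\beta(z-x)|\le K\|z-x\|^\alpha\qquad(z\in U).
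\]
By Taylor's formula, $\|g\|_\alpha$ is bounded by a multiple of the usual H\"older norm of order $\alpha$. For a finite measure $\nu$ on $U$, a bounded function $w$ and $\theta>0$, put
\begin{align}
b_\nu(w)&=\sum_{|\kappa|<\alpha}\Bigl|1_{\{\kappa=0\}}-\int w(z)(z-x)^\kappa\nu(dz)\Bigr|+\int|w(z)|\,\|z-x\|^\alpha\nu(dz),\nonumber\\
\Omega(\nu,\theta)&=\sup_{\|g\|_\alpha\le1}\Bigl\{g(x)-\frac1{4\theta}\int g^2d\nu\Bigr\}.\label{Omega}
\end{align}
The first quantity bounds the bias, since $|\int wg\,d\nu-g(x)|\le b_\nu(w)\|g\|_\alpha$. The second is nonincreasing in $\nu$. Taking $g$ constant, and replacing $g$ by $g/K$, shows that
\begin{equation}\label{mono}
\tfrac12\min\{1,\theta/\nu(U)\}\le\Omega(\nu,\theta)\le1,\qquad
\Omega(\nu,\theta)\le\Omega(\nu,K\theta)\le K\Omega(\nu,\theta)\quad(K\ge1).
\end{equation}
The following lemma is proved at the end of this section.

\begin{lemma}\label{dual}
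Let $g_\beta(y)=\operatorname{sign}(\Pi_\beta(y))\,(|\Pi_\beta(y)|-\|y\|^\alpha)_+$. Then
\[
\Omega(\nu,\theta)=\max_{|\beta|_\infty\le1}\Bigl\{\beta_0-\frac1{4\theta}\int g_\beta^2(z-x)\,\nu(dz)\Bigr\}
=\min_w\Bigl\{b_\nu(w)+\theta\int w^2d\nu\Bigr\}.
\]
The minimizer is unique $\nu$-almost everywhere and equals $g_\beta(\cdot-x)/(2\theta)$ for any maximizing $\beta$.
\end{lemma}

Let $\hat\nu_u$ be the counting measure of the points $X_i$, $i\in I(u)$, and write $\hat\Omega(u,\theta)=\Omega(\hat\nu_u,\theta)$. We take $w_u$ to be the minimizer for $\nu=\hat\nu_u$ and $\theta=\theta(u)$, with one of the following two rules.

\begin{enumerate}[label=(W\arabic*)]
\item For a smoothing parameter $h>0$, put $\theta(u)=\max\{1,nh^{\alpha+d}\hat F(u)\}$.
\item Put $\theta(u)=\max\{1,\hat F(u)/\hat\eps(u)\}$, where $\hat\eps(u)$ is the solution of
\begin{equation}\label{epshat}
\eps=\int_0^1\hat\Omega\bigl(\hat Q_u(s),s/\eps\bigr)\,ds,\qquad
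\hat Q_u(s)=\sup\bigl(\{u\}\cup\{v\ge u:\hat F(v)<s\}\bigr).
\end{equation}
\end{enumerate}
By (\ref{mono}) the integral in (\ref{epshat}) is positive, continuous and nonincreasing in $\eps$, so the solution exists and is unique. Rule (W2) depends on $\alpha$ but has no smoothing parameter. Under both rules, $w_u$ is determined by the covariates and the observations with $Y_i>u$. Hence (\ref{est}) is computed in one pass from the largest observation to the smallest. Since $\theta(u)\ge1$, we have $\sum_{i\in I(u)}w_u^2(X_i)\le1$ and therefore $\hat F\ge0$.

\subsection{Non-crossing quantile estimates}

The function $\hat F_T(\cdot|x)$ need not be monotone. We invert it by rearrangement on an interval $[0,\tau]$ [see Dette and Volgushev (2008) and Chernozhukov et al.\ (2010)] and set
\[
\hat q(p|x)=\int_0^\tau1_{\{\hat F_T(t|x)\le p\}}\,dt .
\]
This estimate is nondecreasing in $p$.

\medskip\noindent\textbf{Proof of Lemma \ref{dual}.}
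If $\|g\|_\alpha\le1$ with polynomial $\Pi_\beta$, then $g(x)=\beta_0$ and $|g|\ge|g_\beta(\cdot-x)|$. The function $g_\beta(\cdot-x)$ is itself admissible, which gives the first equality. For all $w$ and admissible $g$,
\[
g(x)\le b_\nu(w)+\int wg\,d\nu\le b_\nu(w)+\theta\int w^2d\nu+\frac1{4\theta}\int g^2d\nu ,
\]
so the infimum over $w$ is at least $\Omega$. Now let $\beta$ be a maximizer and $w=g_\beta(\cdot-x)/(2\theta)$. The objective is concave and differentiable in $\beta$, with partial derivatives $e_\kappa=1_{\{\kappa=0\}}-\int w(z)(z-x)^\kappa\nu(dz)$. Optimality on the cube means $\sum\beta_\kappa e_\kappa=\sum|e_\kappa|$. Hence $b_\nu(w)=\beta_0-2\theta\int w^2d\nu$, and $b_\nu(w)+\theta\int w^2d\nu=\Omega$. Uniqueness follows from strict convexity. \eop

\section{Main results}

We first collect the conditions. Throughout, $A\ge2$ is a constant and
\[
a=\frac{\alpha}{\alpha+d},\qquad \nu_u(dz)=\Pro(X\in dz,\ Y\le u)\quad(z\in U).
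\]
The first three conditions concern only $T$ and $R$.

\begin{enumerate}[label=(D\arabic*)]
\item There is a distribution function $F_*$ with density $f_*$ such that, for all $u>0$ and $j=0,1$,
\[
F_*(u)/A\le F_S(u|x)\le AF_*(u),\qquad \|\mu_j(u|\cdot)\|_\alpha\le A\mu_*(u),\quad\text{where }\mu_*=f_*/F_* .
\]
\item $F_S(\tau|x)\le1-1/A$.
\item For given $0<p_1\le p_2<1$, the interval $[q(p_1|x)-1/A,\,q(p_2|x)+1/A]$ is contained in $(0,\tau)$, and $1/A\le f_T(\cdot|x)\le A$ on it.
\end{enumerate}
The remaining conditions involve $X$ and $L$, and each is used only in some of the statements.
\begin{enumerate}[label=(D\arabic*),start=4]
\item For all $u>0$, $0<\rho\le1$ and all $\beta$,
\[
\int_{U_\rho}\Pi_\beta^2\Bigl(\frac{z-x}\rho\Bigr)\nu_u(dz)\ge\frac{|\beta|_2^2}{A}\,\nu_u(U_\rho).
\]
\item $X$ has a density $f_X$ on $U$, and there is a nondecreasing function $H_*\ge0$ with $f_X(z)H(u|z)\ge H_*(u)$ for $z\in U$ and $u>0$. In this case we write
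\[
L_*=H_*/F_*,\qquad J=\int_0^\infty L_*^{-a}\,dF_*\in(0,\infty].
\]
\item For almost every $u$, the point $x$ is a Lebesgue point of $z\mapsto f_X(z)H(u|z)$.
\end{enumerate}
For the smoothing parameter in (W1) we assume
\begin{enumerate}[label=(B\arabic*)]
\item $nh^{\alpha+d}\to\infty$ and $nh^{2\alpha+d}\to0$.
\end{enumerate}

We call the model \emph{homogeneous} if (D5) holds, $f_X(x)>0$, and $f_X(z)H(u|z)\le AH_*(u)$ for $z\in U$, $u>0$. Then $L_*$ is comparable to $F_L(\cdot|x)$. As the integrand in (\ref{new}) is monotone and $F_*$ is comparable to $F_S(\cdot|x)$, the condition $J<\infty$ is then equivalent to (\ref{new}). Condition (D4) holds in every homogeneous model, and it holds in all models if $\alpha\le1$. Condition (D6) holds for almost every $x$, by the theorems of Lebesgue and Fubini.

\begin{remark}\rm
The smoothness considered by Volgushev and Dette (2013) is $\alpha=2$. For bounded positive $f_X$ and comparable $F_S(\cdot|z)$, a positive lower bound for $F_L$ gives $J<\infty$ without (\ref{old}). The two sets of hypotheses are nevertheless not nested. Condition (D1) asks for smoothness of reverse hazard rates relative to their size, it does not allow the left endpoint of $S$ to move with the covariate, and (B1) excludes very small bandwidths.
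\end{remark}

The difficulty of the problem is measured by the solution $\eps_n$ of
\begin{equation}\label{epsn}
\eps=\int_0^\infty\Omega\bigl(n\nu_u,F_*(u)/\eps\bigr)\,dF_*(u).
\end{equation}
By (\ref{mono}) it is unique and satisfies $1/(4\sqrt n)\le\eps_n\le1$.

\subsection{Convergence of the estimate of the conditional distribution}

Our first result is a finite sample bound for the self-tuning estimate.

\begin{theorem}\label{rate}
Assume (D1) and (D2), let $n\ge2$, and use rule (W2). There is a constant $C$, depending only on $\alpha,d,A,\tau$, such that
\begin{equation}\label{bound}
\Pro\Bigl(\min\bigl\{1,\sup_{t\le\tau}|\hat F_T(t|x)-F_T(t|x)|\bigr\}>Mr_n\Bigr)\le CM^{-1/3}\qquad(M\ge1)
\end{equation}
in each of the following cases.
\begin{enumerate}
\item $r_n=\eps_n\sqrt{\log n}$, with no assumption on the distribution of $(X,L)$.
\item $r_n=\eps_n$, if (D4) holds.
\item $r_n=n^{-\alpha/(2\alpha+d)}J^{(\alpha+d)/(2\alpha+d)}$, if (D5) holds with $J<\infty$.
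\end{enumerate}
\end{theorem}

To describe the weak limit, let $B_0,B_1$ be independent centered Gaussian processes with independent increments, continuous paths and
\begin{equation}\label{var}
\operatorname{Var}B_j(t)=a\omega\int_0^t\{f_X(x)F_L(u|x)\}^{-a}\,G_j(du|x),\qquad
\omega=\max_\beta\Bigl\{\beta_0-\frac14\int_{\mathbb R^d}g_\beta^2(y)\,dy\Bigr\}.
\end{equation}
The constant $\omega\in(0,\infty)$ depends only on $\alpha$ and $d$. Define
\begin{equation}\label{V}
\zeta(v)=\int_v^\infty\frac{d(B_0+B_1)(u)}{F_S(u|x)},\qquad
V(t)=\int_0^t\frac{dB_0(u)}{1-F_S(u|x)}-\int_0^t\frac{\zeta(u)\,G_0(du|x)}{\{1-F_S(u|x)\}^2}.
\end{equation}
The last integral is improper at zero. The proof shows that it converges almost surely.

\begin{theorem}\label{clt}
Assume (D1), (D2), (D5) with $J<\infty$, (D6) and (B1), and use rule (W1). Then, in $\ell^\infty([0,\tau])$,
\begin{enumerate}
\item $\sqrt{nh^d}\,\{\hat\Lambda_T(\cdot|x)-\Lambda_T(\cdot|x)\}\Rightarrow V$,
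\item $\sqrt{nh^d}\,\{\hat F_T(\cdot|x)-F_T(\cdot|x)\}\Rightarrow W:=\{1-F_T(\cdot|x)\}V$.
\end{enumerate}
Both limits are centered Gaussian processes with continuous paths.
\end{theorem}

\begin{remark}\rm
For $\alpha=2$, symmetry and concavity show that the maximum in (\ref{var}) is attained by a constant polynomial. The limiting weights in Lemma \ref{local} are then those of an Epanechnikov kernel with bandwidth proportional to $hF_L(u|x)^{-1/(d+2)}$, although $F_L$ is never estimated explicitly.
\end{remark}

\subsection{Convergence of the conditional quantile estimate}

\begin{theorem}\label{quant}
Assume (D3).
\begin{enumerate}
\item In each case of Theorem \ref{rate}, the bound (\ref{bound}) also holds for the error $\sup_{p_1\le p\le p_2}|\hat q(p|x)-q(p|x)|$.
\item If the assumptions of Theorem \ref{clt} hold and $f_T(\cdot|x)$ is continuous on the interval in (D3), then
\[
\sqrt{nh^d}\,\{\hat q(\cdot|x)-q(\cdot|x)\}\Rightarrow-\frac{W(q(\cdot|x))}{f_T(q(\cdot|x)|x)}\qquad\text{in }\ell^\infty([p_1,p_2]).
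\]
\end{enumerate}
\end{theorem}

\subsection{Optimality}

The lower bound is local. It holds at every model in which both $T$ and $R$ can cause early events, in the sense that
\begin{equation}\label{both}
\mu_j(u|z)\ge\mu_*(u)/A\qquad(j=0,1,\ u\le\tau,\ z\in U).
\end{equation}
For such a model $\Pro$, let $\mathcal P$ be the class of models which have the same distribution of $(X,L,S)$ as $\Pro$ and satisfy (D1)--(D3) with the same $F_*$ and with $2A$ in place of $A$. All members of $\mathcal P$ have the same $\eps_n$.

\begin{theorem}\label{lower}
Let $\Pro$ satisfy (D1)--(D3) and (\ref{both}), and let $p\in[p_1,p_2]$.
\begin{enumerate}
\item There is a $c>0$ such that, for every $n$ and every estimate $\tilde q$,
\[
\sup_{\Pro'\in\mathcal P}\Pro'\bigl(|\tilde q-q(p|x)|\ge c\,\eps_n\bigr)\ge1/4 .
\]
\item Let $\Pro$ be homogeneous with $\int L_*^{-1}dF_*=\infty$, and let $h\to0$, $nh^d\to\infty$. If $\tilde q$ uses $(Y_i,\delta_i)$ only when $\|X_i-x\|\le h$, then for every $M$ and all large $n$,
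\[
\sup_{\Pro'\in\mathcal P}\Pro'\bigl(\sqrt{nh^d}\,|\tilde q-q(p|x)|\ge M\bigr)\ge1/4 .
\]
\end{enumerate}
Both statements also hold for the estimation of $F_T(\tau|x)$.
\end{theorem}

Consequently $\eps_n$ is the minimax rate over $\mathcal P$ under (D4), and in all cases it is the minimax rate up to a factor $\sqrt{\log n}$. We do not know whether this factor can be removed. The second part applies to the kernel estimate of $F_T$ in Volgushev and Dette (2013). It shows that the range $J<\infty=\int L_*^{-1}dF_*$ of Theorem \ref{clt} cannot be reached, uniformly over $\mathcal P$, with a fixed window.

\begin{corollary}\label{cor}
Let $\Pro$ be homogeneous and satisfy (D1)--(D3) and (\ref{both}). The minimax rate over $\mathcal P$ for estimating $q(p|x)$ is of the order of the solution of
\begin{equation}\label{explicit}
\eps=\int_0^\infty\min\bigl\{1,(n\eps L_*)^{-a}\bigr\}\,dF_* .
\end{equation}
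It is of the order $n^{-\alpha/(2\alpha+d)}$ if and only if (\ref{new}) holds.
\end{corollary}

\section{Examples}

In both examples $\alpha=2$ and $f_X$ is bounded away from zero and infinity on $U$. In both, $F_L$ vanishes at the left endpoint of $T$, so (\ref{old}) fails.

\medskip\noindent\textbf{Weibull models.}
Let $T$, $R$ and $L$ have cumulative hazards $\lambda_0(z)t^k$, $\lambda_1(z)t^k$ and $\lambda_2(z)t^{\gamma k}$, where $k,\gamma>0$. Suppose that the $\lambda_j$ are bounded away from zero and infinity and that $\lambda_0,\lambda_1$ are twice continuously differentiable. Then
\[
\mu_j(t|z)=\frac{\lambda_j(z)kt^{k-1}}{\exp\{(\lambda_0+\lambda_1)(z)t^k\}-1},
\]
and (D1) and (\ref{both}) hold with $F_*(t)=1-\exp(-ct^k)$ for small $c>0$. The model is homogeneous with $L_*\asymp F_*^\gamma$. Solving (\ref{explicit}) gives the minimax rate
\[
\eps_n\asymp\begin{cases}
n^{-2/(d+4)},&\gamma<1+d/2,\\
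n^{-2/(d+4)}(\log n)^{(d+2)/(d+4)},&\gamma=1+d/2,\\
n^{-1/(1+\gamma)},&\gamma>1+d/2 .
\end{cases}
\]
The Gaussian limits hold for $\gamma<1+d/2$ at every common Lebesgue point of $f_X$ and $\lambda_2$. A fixed window requires $\gamma<1$, so it already fails for three exponential variables.

\medskip\noindent\textbf{Gaussian location models.}
In the first simulation model of Volgushev and Dette (2013), the variables $T$, $R$ and $L$ are normal with a common variance and means $m(z)$, $m(z)+c_R$ and $m(z)+c_L$, where $m$ is smooth and $c_R>0$. Exponentiation places this model in our setting. Conditions (D1) and (D5) are invariant under this change of time, so we check them on the real line, with $F_*=F_T(\cdot|x)$. We have
\[
\mu_0=\frac{f_T}{F_T}\cdot\frac{1-F_R}{1+(1-F_T)F_R/F_T}.
\]
As $u\to-\infty$, the first factor is of order $|u|$ and has bounded first and second derivatives. The second factor tends to one and $\mu_1$ tends to zero exponentially fast, and their derivatives vanish at the same speed. As $u\to\infty$, both $\mu_j$ and their derivatives contain a product of two Gaussian tails. This gives (D1). Finally, we can take $H_*=F_*^{2+o(1)}$ in the left tail, and then $J<\infty$ because $a<1$. Theorems \ref{clt} and \ref{quant} therefore apply for every value of $c_L$.

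\appendix
\section{Appendix: Proofs}

We write $F=F_S(\cdot|x)$, $G_j=G_j(\cdot|x)$, $\Lambda=\Lambda_T(\cdot|x)$, $\pi=G_0/F$ and $D=\hat F/F$. Positive constants $c,C$ may change from line to line. In the upper bounds they depend only on $\alpha,d,A,\tau$. For the statements about $\hat F_T$ we may enlarge $\tau$ so that $F(\tau)\ge1/2$.

We use two facts about locally square integrable martingales $\mathcal M$ [see Andersen et al.\ (1993), Section II.5]. Lenglart's inequality states that $\Pro(\sup|\mathcal M|\ge y)\le\eta/y^2+\Pro(\langle\mathcal M\rangle>\eta)$. Rebolledo's theorem gives weak convergence to a continuous Gaussian martingale if the predictable covariations converge in probability at each time to continuous deterministic limits, and the predictable variation due to jumps above any fixed size tends to zero in probability.

Time runs backwards. The filtration at time $u$ is generated by all covariates and by the pairs $(Y_i,\delta_i)$ with $Y_i\ge u$. By (\ref{intens}), for $X_i\in U$ and $j=0,1$, the point process $N_{ij}(du)=1_{\{Y_i\in du,\delta_i=j\}}$ has intensity $1_{\{Y_i\le u\}}\mu_j(u|X_i)$. These processes have no common jumps. The processes $\hat F(u)$, $w_u$ and
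\[
\xi(u)=1_{\{1/2\le D\le2\text{ on }[u,\infty)\}}
\]
are predictable. Define the signed measures
\[
Z_j(du)=\hat F(u)\Bigl\{\sum_{i\in I(u)}w_u(X_i)N_{ij}(du)-\mu_j(u|x)\,du\Bigr\},\qquad Z=Z_0+Z_1 .
\]
For bounded predictable $\varphi$, the process $\int_{[v,\infty)}\xi\varphi\,dZ_j$ is the sum of a martingale and an absolutely continuous drift. By (D1) and Lemma \ref{dual}, the absolute value of the drift density and the density of the predictable variation are at most
\begin{equation}\label{dv}
C\xi|\varphi|\,\hat\Omega(u,\theta(u))f_*(u)\qquad\text{and}\qquad
C\xi\varphi^2\,\frac{\hat\Omega(u,\theta(u))}{\theta(u)}F_*(u)f_*(u),
\end{equation}
respectively. For $0<u_0<u_1\le\infty$, let $Z^*(u_0,u_1)$ be the supremum, over intervals contained in $(u_0,u_1]$, of the absolute values of
\[
\int\xi\,dZ,\qquad\int\xi\pi\,dZ,\qquad\int\frac{\xi\,dZ_0}{\max\{1-\hat F,1/(2A)\}} .
\]
Lemmas \ref{path} and \ref{cutoff} bound the estimation error in terms of $Z^*$.

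We also need a comparison inequality. The function $\hat\Omega(u,\theta)$ is nonincreasing in $u$. If $K\ge1$ and $Q(s)\ge Q'(s/K)$ for $0<s<1$, then (\ref{mono}) and a change of variable give
\begin{equation}\label{comp}
\int_0^1\hat\Omega(Q(s),s/\eps)\,ds\le K^2\int_0^{1/K}\hat\Omega(Q'(s),s/\eps)\,ds .
\end{equation}
The same holds with $\Omega(n\nu_u,\theta)$ in place of $\hat\Omega(u,\theta)$.

\medskip\noindent\underline{\textbf{Proof of Theorem \ref{rate}.}}
For $u\ge0$ put
\[
\tilde B(u,\eps)=\int_0^\infty\hat\Omega\bigl(u\vee v,F_*(v)/\eps\bigr)\,dF_*(v),
\]
and let $\tilde\eps(u)$ solve $\eps=\tilde B(u,\eps)$. This is (\ref{epshat}) with $F_*$ in place of $\hat F$. The function $\tilde\eps(u)$ is positive and nonincreasing, and we write $\tilde\eps=\tilde\eps(0)$. If $\xi(u)=1$, then $\hat F$ and $F_*$ differ by at most a factor $K=2A$ on $[u,\infty)$. Applying (\ref{comp}) in both directions yields
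\begin{equation}\label{epscomp}
K^{-2}\tilde\eps(u)\le\hat\eps(u)\le K^2\tilde\eps(u)\qquad\text{if }\xi(u)=1 .
\end{equation}

\emph{Step 1: the cost of sequential tuning.} We claim that
\begin{equation}\label{seq}
\int_0^\infty\hat\Omega\bigl(u,F_*(u)/\tilde\eps(u)\bigr)\,dF_*(u)\le4\tilde\eps .
\end{equation}
For $k\ge0$ let $e_k=2^{-k}\tilde\eps$ and let $\mathcal T_k$ be the interval $\{u:e_k/2<\tilde\eps(u)\le e_k\}$. For every $u\in\mathcal T_k$,
\[
\int_u^\infty\hat\Omega(v,F_*(v)/e_k)\,dF_*(v)\le\tilde B(u,e_k)\le\tilde B(u,\tilde\eps(u))\le e_k .
\]
By (\ref{mono}), the interval $\mathcal T_k$ contributes at most $2e_k$ to (\ref{seq}). Summation over $k$ proves the claim.

\emph{Step 2: $\E\tilde\eps\le Cr_n$.} For every $\eps>0$ we have $\tilde\eps\le\max\{\eps,\tilde B(0,\eps)\}$. Since $\hat\Omega\le1$,
\[
\E\tilde\eps\le2\eps+\int_{\{F_*\ge\eps\}}\E\,\hat\Omega(u,F_*(u)/\eps)\,dF_*(u).
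\]
In case 1 take $\eps=\eps_n$. Part 1 of Lemma \ref{modulus}, the Cauchy--Schwarz inequality and (\ref{epsn}) bound the integral by $\eps_n+C\eps_n\sqrt{\log(1/\eps_n)}\le Cr_n$. In case 2 take $\eps=\eps_n$ and use part 2 of that lemma. In case 3, part 3 bounds the integral by $C(n\eps)^{-a}J$, which equals $Cr_n$ for $\eps=r_n$.

\emph{Step 3: the error.} Let $M$ exceed a sufficiently large constant. We show that the truncated error in (\ref{bound}) is at most $CM^3r_n$ with probability at least $1-C/M$, which implies the theorem. This is trivial if $M^3r_n>1/(8A)$. Otherwise choose $u_0$ with $F_*(u_0)=M^3r_n$, so that $F(u_0)\le1/8$.

By Step 2, the event $\tilde\eps\le Mr_n$ has probability at least $1-C/M$. On this event $F_*(u)/\tilde\eps(u)\ge1$ for $u\ge u_0$. By (\ref{epscomp}), $\theta(u)$ is then within constant factors of $F_*(u)/\tilde\eps(u)$ wherever $u\ge u_0$ and $\xi(u)=1$. By (\ref{mono}), (\ref{dv}) and (\ref{seq}), each of the three integrals defining $Z^*(u_0,\infty)$ has total drift at most $C\tilde\eps$ and predictable variation at most $C\tilde\eps^2$. Lenglart's inequality gives
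\[
\Pro\bigl(Z^*(u_0,\infty)\le CM^2r_n\bigr)\ge1-C/M .
\]
Since $F(u_0)\ge M^3r_n/A$ and $M$ is large, Lemma \ref{path} applies on this event with $u_1=\infty$. Together with Lemma \ref{cutoff} it gives $\sup_{t\le\tau}|\hat\Lambda_T(t|x)-\Lambda(t)|\le CM^3r_n$. The bound for $\hat F_T$ follows. \eop

\noindent\underline{\textbf{Proof of Theorem \ref{clt}.}}
The second part follows from the first by Taylor expansion. Put $N=nh^d$ and $\lambda=Nh^\alpha$. By (B1), $h\to0$ and $N\to\infty$. Let $\Gamma(du)=L_*^{-a}dF_*(u)$, a finite measure. Note that $J<\infty$ forces $H_*(u)>0$ for all $u>0$.

\emph{Step 1: the limit is well defined.} By (D1) and (D5), the variance measures in (\ref{var}) are at most $C\Gamma$. Let $B=B_0+B_1$. For $v<u_1$, integration by parts gives
\[
|F(v)\zeta(v)|\le F(v)|\zeta(u_1)|+2\sup_{t\le u_1}|B(t)| .
\]
Hence $F(v)\zeta(v)\to0$ almost surely as $v\downarrow0$. Moreover $\int_v^t\zeta\,dG_0=[\pi F\zeta]_v^t+\int_v^t\pi\,dB$, and $(1-F)^{-2}-1\le CF$ on $[0,\tau]$. So the improper integral in (\ref{V}) converges, and $V$ is continuous with $V(0)=0$.

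\emph{Step 2: moment bounds.} Where $\xi(u)=1$, the parameter $\theta(u)$ is within constant factors of $\theta_*(u)=\max\{1,\lambda F_*(u)\}$. Part 3 of Lemma \ref{modulus} and $(\lambda/n)^a=h^\alpha$ give
\begin{align}
\bigl\|\hat\Omega(u,\theta_*(u))\bigr\|_{L^2}&\le CL_*^{-a}(u)\bigl\{h^\alpha+(nF_*(u))^{-a}\bigr\},\label{m1}\\
\frac{F_*(u)}{\theta_*(u)}\bigl\|\hat\Omega(u,\theta_*(u))\bigr\|_{L^2}&\le CF_*(u)\{\lambda F_*(u)\}^{a-1}\{nH_*(u)\}^{-a}=\frac CN L_*^{-a}(u).\label{m2}
\end{align}
Fix $\eta\in(0,1)$ and choose $u_0=u_0(n)$ with $F_*(u_0)=\eta N^{-1/2}$. By (B1),
\[
\sqrt Nh^\alpha\to0,\qquad \sqrt N\,(nF_*(u_0))^{-a}=\eta^{-a}(nh^{2\alpha+d})^{d/(2\alpha+2d)}\to0 .
\]
Let $|\varphi|\le\bar\varphi$ with $\bar\varphi$ bounded and deterministic. By (\ref{dv}), (\ref{m1}) and (\ref{m2}), the process $\sqrt N\int\xi\varphi\,dZ_j$ on $(u_0,\infty)$ has
\begin{equation}\label{m3}
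\text{total drift }o_P(1)\quad\text{and expected predictable variation at most }C\int\bar\varphi^2d\Gamma .
\end{equation}
In particular $Z^*(u_1,\infty)=O_P(N^{-1/2})$ for each fixed $u_1>0$. By Lemma \ref{path}, $\Pro(\xi(u_1)=1)\to1$ and $\sup_{u\ge u_1}|D(u)-1|=O_P(N^{-1/2})$.

\emph{Step 3: convergence away from zero.} For fixed $u$ we now have $\theta(u)/\lambda\to F(u)$ in probability. The function $\mu_j(u|\cdot)$ is continuous at $x$. Hence Lemma \ref{local} shows that, for almost every $u$,
\[
N\xi(u)\hat F^2(u)\sum_{i\in I(u)}w_u^2(X_i)\mu_j(u|X_i)\to a\omega\{f_X(x)F_L(u|x)\}^{-a}F(u)\mu_j(u|x)
\]
in probability. By (\ref{m2}), the left side is bounded in $L^2$ by $CL_*^{-a}(u)f_*(u)$. The convergence therefore holds in $L^1$, and it may be integrated over $u$ by dominated convergence. The same argument gives the condition on large jumps, because $\max_{i\in I(u)}|w_u(X_i)|=O_P(1/N)$. The martingale parts of $Z_0$ and $Z_1$ are orthogonal. By Rebolledo's theorem and (\ref{m3}), the processes $v\mapsto\sqrt NZ_j((v,\infty))$ converge jointly in $\ell^\infty([u_1,\infty))$ to $B_j(\infty)-B_j(v)$.

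By (\ref{Did}) and integration by parts, $\sqrt N(D-1)\Rightarrow-\zeta$ on $[u_1,\infty)$, jointly with these processes. In (\ref{Lid}) we may replace $1-\hat F$ by $1-F$ on $[u_1,\tau]$ at a cost of $o_P(N^{-1/2})$. For the first term this follows from Lenglart's inequality and (\ref{m3}), and for the second from $D-1=O_P(N^{-1/2})$. Hence, in $\ell^\infty([0,\tau])$,
\begin{equation}\label{away}
\sqrt N(\hat\Lambda-\Lambda)((u_1,\cdot\,])\Rightarrow V(\cdot\vee u_1)-V(u_1).
\end{equation}

\emph{Step 4: the left tail.} By dominated convergence, all sufficiently small $u_1<\tau$ satisfy
\[
\int_0^\infty\min\{1,F(u_1)/F(u)\}^2\,\Gamma(du)\le\eta^3 .
\]
Fix such a $u_1$. By (\ref{m3}), (\ref{Did}) and Doob's inequality, the bounds
\[
Z^*(u_0,u_1)\le c_*F(u_0),\qquad F(u_1)|D(u_1)-1|\le\eta N^{-1/2}
\]
hold with probability at least $1-C\eta-o(1)$, where $c_*$ is the constant in Lemma \ref{path}. Apply that lemma to the pairs $(u_1,\infty)$ and $(u_0,u_1)$, and then apply Lemma \ref{cutoff}. With probability at least $1-C\eta-o(1)$ we obtain
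\[
\sqrt N\sup_{t\le\tau}\bigl|\hat\Lambda_T(t|x)-\Lambda(t)-(\hat\Lambda-\Lambda)((u_1,t])\bigr|\le C\eta .
\]
By Step 1, the limit in (\ref{away}) tends uniformly to $V$ as $u_1\downarrow0$. Test against bounded Lipschitz functions, and let first $n\to\infty$, then $u_1\downarrow0$ and finally $\eta\downarrow0$. This proves the first part. \eop

\noindent\underline{\textbf{Proof of Theorem \ref{quant}.}}
Let $e=\sup_{t\le\tau}|\hat F_T(t|x)-F_T(t|x)|$ and $q=q(p|x)$. If $e<A^{-2}$, then by (D3) the indicator in the definition of $\hat q$ equals one for $t<q-Ae$ and zero for $t>q+Ae$. Since $\hat q$ and $q$ lie in $[0,\tau]$, we always have $|\hat q-q|\le C\min\{1,e\}$. This proves the first part.

In the second part $e=O_P(N^{-1/2})$, and the process in Theorem \ref{clt} is asymptotically equicontinuous. Thus, uniformly in $p$ and in $|t-q|\le Ae$,
\[
\hat F_T(t|x)=p+f_T(q|x)(t-q)+(\hat F_T-F_T)(q|x)+o_P(N^{-1/2}).
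\]
Inserting this in the definition of $\hat q$ gives $\hat q-q=-(\hat F_T-F_T)(q|x)/f_T(q|x)+o_P(N^{-1/2})$, uniformly in $p$. \eop

\noindent\underline{\textbf{Proof of Theorem \ref{lower}.}}
In this proof constants may depend on $\Pro$ and $p$, but not on $n$. Let $t_1=q(p_1|x)-1/A$. By (D1) and (D3), $\mu_*$ has positive integral over $(t_1,\tau)$. So (\ref{both}) gives $F_S(t_1|z)<1$ for $z\in U$.

Let $(\psi_u)_{u\le t_1}$ be a jointly measurable family of functions with $\|\psi_u\|_\alpha\le1$ and $\psi_u(x)\ge0$. For a small constant $c_0>0$ put
\[
\mu_0'=\mu_0+c_0\mu_*\psi_u,\qquad\mu_1'=\mu_1-c_0\mu_*\psi_u\qquad(u\le t_1,\ z\in U).
\]
Both functions are nonnegative by (\ref{both}). Let $\Pro'$ be the model in which the hazard rates of $T$ and $R$ on this range are $\mu_0'F_S/(1-F_S)$ and $\mu_1'F_S/(1-F_S)$, all other hazards and the distribution of $(X,L)$ being unchanged. The sum of the two hazard rates is unchanged, so the distribution of $(X,L,S)$ is the same as under $\Pro$. For $t\ge t_1$,
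\[
1-F_T'(t|x)=e^{-\Delta}\{1-F_T(t|x)\},\qquad
\Delta=c_0\int_0^{t_1}\frac{F\mu_*}{1-F}\,\psi_u(x)\,du\asymp c_0\int_0^{t_1}\psi_u(x)\,dF_*(u).
\]
Thus $\Delta\le Cc_0$, and $\Pro'\in\mathcal P$ if $c_0$ is small. By (D3), the values of $q(p|x)$ under $\Pro$ and $\Pro'$ differ by at least $c\Delta$, and so do the values of $F_T(\tau|x)$.

By (\ref{intens}), the likelihood ratio of one observation is $\mu_j'/\mu_j$ if $\delta=j\in\{0,1\}$, $Y\le t_1$ and $X\in U$. Otherwise it is one. The Kullback--Leibler divergence of the samples is therefore at most
\begin{equation}\label{KL}
n\chi^2(\Pro',\Pro)\le2Ac_0^2\int_0^{t_1}\Bigl(n\int\psi_u^2\,d\nu_u\Bigr)\frac{dF_*(u)}{F_*(u)} .
\end{equation}
If this is at most $1/4$, Pinsker's inequality shows that every test between the two models errs with probability at least $1/4$ under one of them. It remains to choose $\psi_u$.

For the first part, write $\theta_u=F_*(u)/\eps_n$ and $\Omega_u=\Omega(n\nu_u,\theta_u)$. Choose an admissible $g$ for which the objective in (\ref{Omega}) is at least $\Omega_u/2$. By Lemma \ref{dual}, the functions $g_\beta(\cdot-x)$ with rational $\beta$ suffice, so the choice can be made measurably in $u$. Then $g(x)\ge\Omega_u/2$ and $n\int g^2d\nu_u\le4\theta_ug(x)$. The function $\psi_u=\Omega_ug/(2g(x))$ satisfies
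\[
\|\psi_u\|_\alpha\le1,\qquad\psi_u(x)=\Omega_u/2,\qquad n\int\psi_u^2\,d\nu_u\le2\theta_u\Omega_u .
\]
By (\ref{epsn}), the bound (\ref{KL}) is at most $4Ac_0^2$. By (\ref{comp}) with $Q=Q'=F_*^{-1}$ and $K=1/F_*(t_1)$, we have $\int_0^{t_1}\Omega_u\,dF_*\ge F_*^2(t_1)\eps_n$. Hence $\Delta\ge c\,\eps_n$.

For the second part, let $N=nh^d$ and $J_K=\int_0^{t_1}\min\{K,1/L_*\}\,dF_*$. Since $H_*$ is nondecreasing, the hypothesis implies $J_K\to\infty$ as $K\to\infty$. Take the constant functions
\[
\psi_u=\min\{K,1/L_*(u)\}\big/\sqrt{NJ_K},
\]
which are admissible for large $n$. For the data that $\tilde q$ may use, the inner integral in (\ref{KL}) is restricted to $U_h$, and $n\nu_u(U_h)\le CNF_*(u)L_*(u)$. The divergence is therefore at most $Cc_0^2$, while $\Delta\ge c\sqrt{J_K/N}$. As $K$ is arbitrary, the assertion follows. \eop

\noindent\underline{\textbf{Proof of Corollary \ref{cor}.}}
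Condition (D4) holds, possibly with a larger constant. By Theorems \ref{quant} and \ref{lower}, the minimax rate is $\eps_n$. Part 2 of Lemma \ref{modulus} gives $\Omega(n\nu_u,\theta)\asymp\min\{1,(\theta/(nH_*(u)))^a\}$ for $\theta\ge1$. Both sides depend on $(n,\theta)$ only through $n/\theta$, so the relation holds for all $\theta>0$. Hence $\eps_n$ is of the order of the solution $\eps_n'$ of (\ref{explicit}). Since $n\eps_n'\to\infty$,
\[
n^a(\eps_n')^{1+a}=\int\min\{(n\eps_n')^a,L_*^{-a}\}\,dF_*\to J .
\]
The assertion follows from $a/(1+a)=\alpha/(2\alpha+d)$. \eop

\section{Auxiliary results: technical details}

\begin{lemma}\label{modulus}
Let $u>0$ and $\theta\ge1$, and write $\Omega=\Omega(n\nu_u,\theta)$ and $\hat\Omega=\hat\Omega(u,\theta)$.
\begin{enumerate}
\item $\Omega\le\E\hat\Omega\le\Omega+C(\Omega/\theta)^{1/2}$.
\item Under (D4), both $\Omega$ and $\|\hat\Omega\|_{L^2}$ are within constant factors of
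\[
\bar\Omega=\min\Bigl\{1,\ \inf_{0<\rho\le1}\Bigl(\rho^\alpha+\frac{\theta}{n\nu_u(U_\rho)}\Bigr)\Bigr\}.
\]
\item Under (D5), $\|\hat\Omega\|_{L^2}\le C\{\theta/(nH_*(u))\}^a$.
\end{enumerate}
\end{lemma}
\textbf{Proof.} 1. The first inequality follows from (\ref{Omega}), since $\E\hat\nu_u=n\nu_u$. For the second, let $w$ be the minimizer in Lemma \ref{dual} for $n\nu_u$, and use it as a competitor for $\hat\nu_u$. Each sum $\sum_{i\in I(u)}w(X_i)(X_i-x)^\kappa$ has variance at most $n\int w^2d\nu_u\le\Omega/\theta$. The other terms of the objective are linear in the measure.

2. Fix $\rho$ with $k=n\nu_u(U_\rho)>0$. Consider the points of the risk set in $U_\rho$, and their Gram matrix for the monomials $((z-x)/\rho)^\kappa$. Apply Bernstein's inequality to its entries. By (D4), with probability at least $1-Ce^{-ck}$ there are at most $2k$ points and the smallest eigenvalue is at least $k/(2A)$. On this event the least squares weights for the intercept reproduce polynomials of degree less than $\alpha$. They satisfy $\sum w_i^2\le2A/k$, and hence $\sum|w_i|\le2\sqrt A$. So $\hat\Omega\le C(\rho^\alpha+\theta/k)$. Off this event we use $\hat\Omega\le1$ and $e^{-ck/2}\le C\theta/k$. It follows that $\Omega\le\|\hat\Omega\|_{L^2}\le C\bar\Omega$.

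Conversely, take $\rho^\alpha=\bar\Omega/2$. The definition of $\bar\Omega$ gives $n\nu_u(U_\rho)\le\theta\rho^{-\alpha}$. Let $\phi$ be smooth with values in $[0,1]$, equal to one for $\|y\|\le1/2$ and to zero for $\|y\|\ge1$. The function $g(z)=(\rho/2)^\alpha\phi((z-x)/\rho)$ is admissible in (\ref{Omega}) and shows that $\Omega\ge\frac34(\rho/2)^\alpha\ge c\bar\Omega$.

3. Retain each point $X_i$, $i\in I(u)$, independently with probability $H_*(u)/\{f_X(X_i)H(u|X_i)\}$. Deleting points can only increase $\hat\Omega$. The retained points have constant intensity $nH_*(u)$ on $U$, so the argument of part 2 applies to them. Optimization over $\rho$ gives the bound. \eop

\begin{lemma}\label{local}
Let $h\to0$ and $N=nh^d\to\infty$. Let $x$ be a Lebesgue point of $f_XH(u|\cdot)$ with $m=f_X(x)H(u|x)>0$. Let $w$ be the minimizer in Lemma \ref{dual} for $\hat\nu_u$ and $\theta=Nh^\alpha s_n$, where $s_n\to s_0>0$ in probability. Then
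\[
N\sum_{i\in I(u)}w^2(X_i)\to a\omega m^{-a}s_0^{a-1}\quad\text{in probability.}
\]
Moreover $\sup|w|=O_P(1/N)$, and $w$ vanishes outside a ball around $x$ of radius $O_P(h)$.
\end{lemma}
\textbf{Proof.} Replace $\Pi_\beta(y)$ by $h^\alpha\Pi_\beta(y/h)$ in Lemma \ref{dual}. Then $h^{-\alpha}\hat\Omega(u,Nh^\alpha s)$ is the maximum of
\[
\beta_0-\frac1{4sN}\sum_{i\in I(u)}g_\beta^2\Bigl(\frac{X_i-x}h\Bigr)
\]
over the box $|\beta_\kappa|\le h^{|\kappa|-\alpha}$, and these boxes exhaust the whole space. Each $g_\beta$ is bounded with compact support, because $\Pi_\beta$ has degree less than $\alpha$. Computing mean and variance shows that the objective converges in probability to $\beta_0-(m/4s)\int g_\beta^2$.

Pointwise convergence in probability of concave functions on an open convex set is uniform on compact subsets [Andersen and Gill (1982), Theorem II.1]. The limit tends to $-\infty$ as $|\beta|_2\to\infty$, since $\int g_\beta^2\ge c|\beta|_2^2-C$. By concavity, the maximizers are $O_P(1)$ and the maxima converge, both locally uniformly in $s>0$. The formula for $w$ in Lemma \ref{dual} now gives the last two assertions.

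Rescaling once more, with factor $(s/m)^{1/(\alpha+d)}$, shows that the limiting maximum is $\omega(s/m)^a$. By the last expression in Lemma \ref{dual}, the function $s\mapsto h^{-\alpha}\hat\Omega(u,Nh^\alpha s)$ is concave with supergradient $N\sum w^2(X_i)$. Supergradients lie between difference quotients, so they converge locally uniformly to the derivative $a\omega m^{-a}s^{a-1}$ of the limit. \eop

The last two lemmas hold path by path. We put $D(\infty)=\xi(\infty)=1$.

\begin{lemma}\label{path}
There is a constant $c_*>0$ with the following property. Let $0<u_0<u_1\le\infty$, $\xi(u_1)=1$, $|D(u_1)-1|\le c_*$ and $Z^*=Z^*(u_0,u_1)\le c_*F(u_0)$. Then $\xi(u_0)=1$,
\begin{equation}\label{Fb}
|\hat F(v)-F(v)|\le F(v)|D(u_1)-1|+Z^*\le F(v)/4\qquad(u_0\le v\le u_1),
\end{equation}
and, for $u_0\le v\le t\le u_1\wedge\tau$,
\[
|(\hat\Lambda-\Lambda)((v,t])|\le C\{F(t)|D(u_1)-1|+Z^*\}\le F(t)/4 .
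\]
\end{lemma}
\textbf{Proof.} Let $c_*\le1/(4A)$ and $\mu=(\mu_0+\mu_1)(\cdot|x)$. By (\ref{est}), $d\hat F=dZ+\hat F\mu\,du$, while $dF=F\mu\,du$. Hence $dD=dZ/F$, that is,
\begin{equation}\label{Did}
D(v)=D(u_1)-\int_{(v,u_1]}\frac{dZ}{F}.
\end{equation}
The function $F(v)/F(\cdot)$ on $(v,u_1]$ is nonincreasing with values in $[0,1]$, so it is a mixture of indicators of intervals. Thus (\ref{Fb}) and $|D(v)-1|\le2c_*$ hold for every $v\in[u_0,u_1]$ with $\xi(v)=1$.

Suppose that $\sigma=\inf\{u:\xi(u)=1\}$ exceeds $u_0$. By right continuity $\xi(\sigma)=1$. The same argument on $[\sigma,u_1]$ gives $|D(\sigma-)-1|\le2c_*\le1/4$. Then $\xi=1$ slightly to the left of $\sigma$, which is a contradiction. So $\xi(u_0)=1$, and (\ref{Fb}) is proved.

On $[u_0,u_1\wedge\tau]$ we have $1-\hat F\ge1/(2A)$ and
\begin{equation}\label{Lid}
d(\hat\Lambda-\Lambda)=\frac{dZ_0}{1-\hat F}+\frac{(D-1)\,dG_0}{(1-\hat F)(1-F)} .
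\end{equation}
The integral of the first term over $(v,t]$ is at most $Z^*$ in absolute value. In the second term, the reciprocal of the denominator differs from one by at most $CF$. Replacing it by one costs at most $C\sup_{[v,t]}|\hat F-F|$. Finally, integration by parts gives
\[
\int_v^t(D-1)\,dG_0=\bigl[\pi(\hat F-F)\bigr]_v^t-\int_{(v,t]}\pi\,dZ .
\]
Together with (\ref{Fb}) this proves the first bound for $\hat\Lambda-\Lambda$. The second follows by decreasing $c_*$. \eop

\begin{lemma}\label{cutoff}
Let $0<F(u_0)\le1/8$ and $|D-1|\le1/4$ on $[u_0,\infty)$. Suppose that $|(\hat\Lambda-\Lambda)((v,t])|\le F(t)/2$ for $u_0\le v\le t\le\tau$. Then
\[
\sup_{t\le\tau}\bigl|\hat\Lambda_T(t|x)-\Lambda(t)-(\hat\Lambda-\Lambda)((u_0,t])\bigr|\le9F(u_0).
\]
\end{lemma}
\textbf{Proof.} Let $u_0\le v\le t$ and $\hat F(t)\le1/4$. Then $F(t)\le1/3$, so $t\le\tau$ and $\Lambda(t)\le F(t)/(1-F(t))\le3F(t)/2$. Hence $|\hat\Lambda((v,t])|\le2F(t)\le3\hat F(t)$. This shows that $\hat t\le u_0$.

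The expression to be bounded therefore equals $|\hat\Lambda((\hat t,t\wedge u_0])-\Lambda(t\wedge u_0)|$. Since $\hat F(u_0)\le1/4$, two applications of (\ref{cut}) with right endpoint $u_0$ bound the first term by $6\hat F(u_0)\le15F(u_0)/2$. The second term is at most $3F(u_0)/2$. \eop

\section*{References}
{\small
\begin{description}[itemsep=1pt,font=\normalfont]
\item[] Aalen, O.\,O. and Johansen, S. (1978). An empirical transition matrix for non-homogeneous Markov chains based on censored observations. \emph{Scand. J. Statist.} 5, 141--150.
\item[] Andersen, P.\,K., Borgan, \O., Gill, R.\,D. and Keiding, N. (1993). \emph{Statistical Models Based on Counting Processes}. Springer, New York.
\item[] Andersen, P.\,K. and Gill, R.\,D. (1982). Cox's regression model for counting processes: a large sample study. \emph{Ann. Statist.} 10, 1100--1120.
\item[] Auer, P., Cesa-Bianchi, N. and Gentile, C. (2002). Adaptive and self-confident on-line learning algorithms. \emph{J. Comput. System Sci.} 64, 48--75.
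\item[] Chernozhukov, V., Fern\'andez-Val, I. and Galichon, A. (2010). Quantile and probability curves without crossing. \emph{Econometrica} 78, 1093--1125.
\item[] Dette, H. and Volgushev, S. (2008). Non-crossing non-parametric estimates of quantile curves. \emph{J. R. Stat. Soc. Ser. B} 70, 609--627.
\item[] Donoho, D.\,L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22, 238--270.
\item[] Escobar-Bach, M. and Van Keilegom, I. (2019). Nonparametric estimation of conditional cure models for heavy-tailed distributions and under insufficient follow-up. arXiv:1909.08436.
\item[] Gaiffas, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design. \emph{Math. Methods Statist.} 14, 1--27.
\item[] Gill, R.\,D. (1983). Large sample behaviour of the product-limit estimator on the whole line. \emph{Ann. Statist.} 11, 49--58.
\item[] Lepski, O.\,V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 454--466.
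\item[] Li, G. and Doss, H. (1995). An approach to nonparametric regression for life history data using local linear fitting. \emph{Ann. Statist.} 23, 787--823.
\item[] Patilea, V. and Rolin, J.-M. (2006). Product-limit estimators of the survival function with twice censored data. \emph{Ann. Statist.} 34, 925--938.
\item[] Sacks, J. and Ylvisaker, D. (1978). Linear estimation for approximately linear models. \emph{Ann. Statist.} 6, 1122--1137.
\item[] Stone, C.\,J. (1980). Optimal rates of convergence for nonparametric estimators. \emph{Ann. Statist.} 8, 1348--1360.
\item[] Volgushev, S. and Dette, H. (2013). Nonparametric quantile regression for twice censored data. \emph{Bernoulli} 19, 748--779. arXiv:1007.3376.
\end{description}}

\end{document}
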